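# Pareto-Optimal Power Control for Heterogeneous Users Over Reciprocal Channels: An Over-the-Air Sampling Approach

Claude

*Autonomous unpublished manuscript*

*Abstract*—We consider $K$ transmit–receive pairs that share $N$ Gaussian subchannels and treat interference as noise. Some pairs value their rate and the others their energy efficiency. The Nash equilibria of such a network can be arbitrarily inefficient. We show that, if the channels are static and reciprocal and all pairs follow a synchronous protocol, the centralized tradeoff can be reached with no messages between pairs and no weak-interference condition. Each receiver returns a pilot of random power, and each node measures the total power it hears. With suitable binomial and gamma draws, this exchange is an exact Gibbs sampler for the nonconvex weighted sum rate with power costs. Two results follow. First, on every network and with exact measurements, all limit points of the long-run utilities are almost surely Pareto optimal among centralized time-sharing allocations. A different local objective meets any jointly feasible demands. Second, consider planar networks with bounded density, bounded link parameters and path-loss exponent above two. Every sum of smooth, monotone, concave utilities comes within $\varepsilon$ per user of its global maximum, in expectation, after a number of frames independent of $K$. So does a measure of Pareto inefficiency, when averaged over time. The number of frames and the inverse measurement accuracy are exponential in a power of $1/\varepsilon$.

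## I. Introduction

Small-cell networks mix devices that want throughput with devices that want to save their batteries. Stupia, Sanguinetti, Bacci and Vandendorpe [1] modeled this by letting each transmit and receive pair (TRP) maximize either its spectral efficiency (SE) or its energy efficiency (EE). Since the backhaul between cells is unreliable, they sought algorithms driven by locally measured interference. They closed by pointing to the SE–EE tradeoff in such networks as a subject for further study.

We ask how much of this tradeoff must be lost for lack of a backhaul. When the channels are reciprocal, the answer is none. In planar deployments, the time needed to come close to the optimum does not even grow with the network.

### A. Related works

Iterative waterfilling converges to a Nash equilibrium (NE) of the rate game under weak interference [2]. EE games are studied in [1], [3]–[5]. The distributed algorithm of [1] is proved to converge under a weak-interference condition and a co-coercivity property that is left as a conjecture. All these schemes aim at an NE, which need not be efficient. Global optimization is NP-hard [6], and is usually done centrally [7].

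Interference pricing [8] and auxiliary-variable methods [9], [10] find stationary points. Prices can be conveyed over the reversed network, which gives global optima for utilities that make the problem convex [11]. Gibbs samplers reach global optima of nonconvex problems, but those of [12]–[14] exchange messages between links.

When interference is a conflict graph, adaptive carrier sensing is optimal without messages [15]. Modified versions have size-independent delay on suitable geometric graphs [16], [17]. For the physical interference model, Chaporkar and Proutiere [18] attain the on–off scheduling region without messages, provided that every proper subset of links is heard by another link. Completely uncoupled learning maximizes utilities over finite action sets, with mixing-time bounds exponential in $K$ [19]. Power levels can also be used to spell out channel information [20]. We know of no earlier message-free algorithm that provably approaches the global optimum of Shannon-rate power control in a time independent of $K$.

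### B. Contributions

Throughout, channels are static and reciprocal, frames are synchronous, and all TRPs follow the protocol.

1. We construct an exact Gibbs sampler for the weighted sum rate minus a linear power cost. The only network-wide quantities it uses are sums that the channel computes (Proposition 2).
2. We bound its distance from the global optimum without showing that it mixes. The bound depends on how well the network can be cut into small blocks, although the algorithm knows nothing about these blocks (Theorem 1).
3. We add a local weight update. On planar networks with bounded parameters and path-loss exponent above two, it reaches any expected accuracy per user in a time independent of $K$. For the nonconcave SE–EE objective, this holds on average over time (Theorem 2 and Corollary 1).
4. With exact measurements, one fixed schedule gives Pareto-optimal limit points on every network (Theorem 3).

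Several tools are borrowed. Making the objective linear in the interference by an auxiliary variable goes back to [9], [10], and sampling with such variables is data augmentation [21]. Using entropy decay in place of mixing is due to Holley [22], and was developed for optimization in [23]. We also use shifted grids [24] and gradient scheduling [25]. The new elements are the exact sampler and the argument that turns its entropy decay into global optimality.

### C. Organization

Section II states the problem. Section III introduces the sampler and Section IV analyzes it. Section V gives the complete algorithm and the main results. Section VI contains two examples, and Section VII concludes. The longer proofs are in the appendices.

### D. Notation

Vectors are boldface, $\mathbf 1$ is the all-one vector, and $[x]^+=\max(0,x)$. Logarithms are natural and $\|\cdot\|$ is the Euclidean norm. Relative entropy is $\mathrm{KL}(\cdot\|\cdot)$, and $\mathbb 1_{\mathcal A}$ is the indicator of $\mathcal A$. For a set $\mathcal B$ of users, $\mathbf p_{\mathcal B}$ collects their power vectors.

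## II. The Heterogeneous Power Control Problem

### A. Signal model

We use the model of [1]. The set $\mathcal K=\{1,\dots,K\}$ is split into SE users $\mathcal K_R$ and EE users $\mathcal K_E$. In each frame, user $k$ picks a power vector in

$$\mathcal P_k=\{\mathbf p_k\in\mathbb R_+^N:\ \mathbf 1^T\mathbf p_k\le P_k\},\qquad P_k>0. \tag{1}$$

Put $\mathcal P=\prod_k\mathcal P_k$. Let $H_{k,i}(n)$ be the channel from transmitter $i$ to receiver $k$ on subchannel $n$, with $H_{k,k}(n)\ne0$. Let $\sigma_k^2(n)>0$ be the noise variance, and set

$$\xi_k(n)=\frac{\sigma_k^2(n)}{|H_{k,k}(n)|^2},\qquad D_{k,i}(n)=\frac{|H_{k,i}(n)|^2}{|H_{k,k}(n)|^2}. \tag{2}$$

The rate delivered in a frame is

$$R_k(\mathbf p)=\sum_n\log\Big(1+\frac{p_k(n)}{z_k(n)}\Big),\qquad z_k(n)=\xi_k(n)+\sum_{i\ne k}D_{k,i}(n)p_i(n). \tag{3}$$

It is at most $\bar R_k=\sum_n\log(1+P_k/\xi_k(n))$. We measure coupling by the interference-to-noise ratios

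$$I_{k,i}=P_i\sum_n\frac{D_{k,i}(n)}{\xi_k(n)},\qquad i\ne k. \tag{4}$$

Differentiating in $z$ shows that

$$\Big|\log\Big(1+\frac pz\Big)-\log\Big(1+\frac p{z'}\Big)\Big|\le\frac{|z-z'|}{\xi}\qquad\text{for } z,z'\ge\xi. \tag{5}$$

Hence silencing a set of interferers raises $R_k$ by at most the sum of their $I_{k,i}$.

### B. The centralized tradeoff

An *outcome* is a vector $\mathbf x=(\mathbf x_k)_k$, where $\mathbf x_k=(r_k,s_k)\in[0,\bar R_k]\times[0,P_k]$ gives the average rate and average radiated power of user $k$. A central controller that knows all channels and may share time can achieve exactly the compact convex set

$$\mathcal C=\operatorname{conv}\{\mathbf X(\mathbf p):\mathbf p\in\mathcal P\},\qquad \mathbf X(\mathbf p)=\big(R_k(\mathbf p),\mathbf 1^T\mathbf p_k\big)_k. \tag{6}$$

With circuit power $\Psi_k>0$, the utility of user $k$ is

$$u_k=\frac{r_k}{\Theta_k},\qquad \Theta_k=\begin{cases}1,&k\in\mathcal K_R,\\ \Psi_k+s_k,&k\in\mathcal K_E.\end{cases} \tag{7}$$

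A point of $\mathcal C$ is *Pareto optimal* if no point of $\mathcal C$ raises some $u_k$ and lowers none.

Each user steers the algorithm through a private objective $U_k(r_k,s_k)$. We write $U=\sum_kU_k$ and $U^\star=\max_{\mathcal C}U$.

**Assumption 1.** *Each $U_k$ is nondecreasing in $r_k$ and nonincreasing in $s_k$. There is $M\ge1$ such that, for every $k$:*

- *$\bar R_k$, $P_k$, $\Psi_k$, $1/\Psi_k$ and $\sum_{i\ne k}I_{k,i}$ are at most $M$;*
- *$\|\nabla U_k\|\le M$, and $\nabla U_k$ is $M$-Lipschitz.*

This assumption is in force throughout. Every network satisfies the first item for some $M$. We measure suboptimality by

$$\operatorname{gap}(\mathbf x)=\max_{\mathbf x'\in\mathcal C}\ \nabla U(\mathbf x)^T(\mathbf x'-\mathbf x), \tag{8}$$

which is nonnegative on $\mathcal C$. If $U$ is concave, as it is for the weighted sum rate, then $U^\star-U(\mathbf x)\le\operatorname{gap}(\mathbf x)$.

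Call demands $d_k\ge0$ *feasible* if some point of $\mathcal C$ has $u_k\ge d_k$ for all $k$.

**Proposition 1.** *Let $\mathbf x\in\mathcal C$, and let $(d_k)$ be feasible.*

*(a) Take $U_k=\log(1+u_k)$. If $\mathbf x'\in\mathcal C$ has utilities $u'_k\ge u_k$ for all $k$, then*

$$\sum_k(u'_k-u_k)\le(1+M^2)^2\operatorname{gap}(\mathbf x).$$

*In particular, a zero gap implies Pareto optimality.*

*(b) Take $U_k=-\frac12([d_k\Theta_k-r_k]^+)^2$. Then $U$ is concave, $U^\star=0$, and $U(\mathbf x)=0$ exactly when all demands are met.*

*(c) Take $U_k=\nu u_k-\frac12([d_k-u_k]^+)^2$ with $0<\nu\le1$. If the gap is zero, then $\mathbf x$ is Pareto optimal and*

$$\sum_k([d_k-u_k]^+)^2\le\nu M^2(1+M^2)^2K.$$

*Proof:* For $U_k=f_k(u_k)$, differentiation gives

$$\nabla U(\mathbf x)^T(\mathbf x'-\mathbf x)=\sum_kf_k'(u_k)\frac{\Theta'_k}{\Theta_k}(u'_k-u_k). \tag{9}$$

Also $u_k\le M^2$ and $(1+M^2)^{-1}\le\Theta'_k/\Theta_k\le1+M^2$. This proves (a), and the Pareto optimality in (c). Part (b) holds because $d_k\Theta_k-r_k$ is affine.

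For the last bound, let $\mathbf x'$ meet the demands. A user with $u_k<d_k$ contributes at least $(d_k-u_k)^2/(1+M^2)$ to (9). Any other user contributes at least $-\nu M^2(1+M^2)$. The total is nonpositive. ∎

The utilities of any NE of [1] are feasible demands. Objective (c) can therefore protect every user's equilibrium utility, up to a loss that vanishes with $\nu$.

### C. Available information

Each frame has a forward phase for data and a reverse phase, in which receivers send independent noise-like pilots whose powers add. *Reciprocity* means that the pilot of receiver $j$ reaches transmitter $k$ with power gain $|H_{j,k}(n)|^2$. No relation between $H_{j,k}$ and $H_{k,j}$ is assumed.

The two ends of a TRP share information over their own feedback link, and they know their own direct gains and noise levels. Of all other TRPs, they observe only the total received power on each subchannel. We do not count the time and energy spent on pilots and feedback.

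## III. Sampling Formulation of the Priced Problem

Like the distributed scheme of [1], ours has two layers. The inner layer receives integer weights $m_k\ge0$ and prices $\lambda_k\ge0$. Its task is to nearly maximize the nonconcave function

$$W(\mathbf p)=\sum_k\big(m_kR_k(\mathbf p)-\lambda_k\mathbf 1^T\mathbf p_k\big). \tag{10}$$

---

**Algorithm 1: Over-the-air sampler**

**Data.** Weights $m_k$, prices $\lambda_k$ and a length $L$. Each transmitter independently draws $\mathbf p_k^0$ uniformly from $\mathcal P_k$. Set $t=0$.

**Step 1.** Data are sent with powers $\mathbf p=\mathbf p^t$. Receiver $k$ measures $z_k(n)$. Independently for each $n$, it draws

$$J_k(n)\sim\operatorname{Binomial}\Big(m_k,\frac{p_k(n)}{p_k(n)+z_k(n)}\Big).$$

It then lets $Y_k(n)$ be a sum of $J_k(n)$ independent exponential variables of mean $1/z_k(n)$. An empty sum is zero.

**Step 2.** Receiver $k$ sends a pilot of power $Y_k(n)/|H_{k,k}(n)|^2$, in a unit common to all users. After subtracting the noise and its own receiver's pilot, transmitter $k$ obtains

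$$c_k(n)=\sum_{j\ne k}D_{j,k}(n)Y_j(n).$$

**Step 3.** Transmitter $k$ draws $\mathbf p_k^{t+1}$ from the density on $\mathcal P_k$ proportional to

$$\prod_np_k(n)^{J_k(n)}\,e^{-(\lambda_k+c_k(n))p_k(n)}. \tag{11}$$

**Step 4.** Increase $t$ by one. Stop if $t=L$; otherwise return to Step 1.

---

All users act simultaneously. Let $\mathbf a=(J_k(n),Y_k(n))_{k,n}$ collect the receivers' draws in one frame.

**Proposition 2.** *Let $\pi$ be the joint law of $(\mathbf p,\mathbf a)$ when $\mathbf p$ has density proportional to $e^{W(\mathbf p)}$ on $\mathcal P$ and $\mathbf a$ is drawn by Step 1. Then the conditional law $\pi(\cdot\mid\mathbf a)$ of $\mathbf p$ is the product over $k$ of the laws (11). Hence Algorithm 1 is an exact Gibbs sampler for $\pi$.*

*Proof:* Fix $k$ and $n$ and drop them from the notation. Define a measure $\varpi_m$ on pairs $(j,y)$. It has unit mass at $(0,0)$, and equals $\binom mj\frac{y^{j-1}}{(j-1)!}dy$ for $1\le j\le m$. Multiplying the binomial probability by the gamma density shows that $(J,Y)$ has density

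$$e^{-m\log(1+p/z)}\,p^{\,j}e^{-zy} \tag{12}$$

with respect to $\varpi_m$. The product of the first factors over all $k,n$ is $e^{-\sum_km_kR_k(\mathbf p)}$, which cancels the rate terms of $e^{W}$. Exchanging the order of summation gives

$$\sum_{k,n}z_k(n)Y_k(n)=\sum_{k,n}\xi_k(n)Y_k(n)+\sum_{k,n}c_k(n)p_k(n).$$

The first sum on the right does not involve $\mathbf p$. As a function of $\mathbf p$, the joint density is therefore proportional to the product of (11). ∎

**Remark 1.** The mean of $Y_k(n)$ is $-m_k\,\partial R_k/\partial z_k(n)$. Thus $c_k(n)$ is a random version of the interference price of [8].

## IV. Analysis of the Sampler

We allow measurement errors. Steps 1 and 3 may use estimates $\hat z_k(n)\ge\xi_k(n)$ and $\hat c_k(n)\ge0$. These may be arbitrary random variables, as long as each is fixed before the draw that uses it. Let $\mu\ge1$ be an upper bound on all $m_k$ and $\lambda_k$. The measurements have *accuracy* $\eta$ if, in every frame,

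$$\mathrm E\sum_{k,n}\frac{|\hat z_k(n)-z_k(n)|}{\xi_k(n)}\le\eta K,\qquad \mathrm E\sum_{k,n}P_k|\hat c_k(n)-c_k(n)|\le\mu\eta K. \tag{13}$$

The expectations are conditional on everything that precedes the run. Exact measurements have $\eta=0$.

A *$(b,\delta)$-partition* divides $\mathcal K$ into blocks of at most $b$ users, so that the sum of $I_{k,i}$ over ordered pairs in different blocks is at most $\delta K$. Every network has a $(K,0)$-partition.

**Theorem 1.** *Suppose that the network has a $(b,\delta)$-partition, and put $h=2\mu M$. If $L\ge e^{8hb}$ and $\eta\le e^{-8hb}$, then Algorithm 1 satisfies*

$$\max_{\mathcal P}W-\frac1L\sum_{t=0}^{L-1}\mathrm E\,W(\mathbf p^t)\le K\big[4\mu\delta+4+(N+1)\log(2h)\big]. \tag{14}$$

*Proof:* See Appendix A. The chain has only $O(K)$ relative entropy to dissipate, so most blocks are nearly stationary in most frames. The event that a block sends no pilot has probability about $\exp(-\sum m_kR_k)$. Testing stationarity on this event recovers the Gibbs law of the block, up to boundary terms. ∎

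**Remark 2.** When all weights and prices are scaled up, $W$ grows linearly in $\mu$. Apart from the boundary term $4\mu\delta$, the loss in (14) grows only logarithmically.

Call a network *planar with exponent $\alpha$* if its TRPs have positions in $\mathbb R^2$ such that each unit square contains at most $M$ of them and

$$I_{k,i}\le M(1+\operatorname{dist}(k,i))^{-\alpha}.$$

Every TRP may interfere with every other, and cross gains may exceed direct gains.

**Proposition 3.** *Let $\alpha>2$, and let $\vartheta\in(0,1]$ satisfy $\vartheta<\alpha-2$. For every $\delta\in(0,1)$, a planar network with exponent $\alpha$ has a $(b,\delta)$-partition with $b\le C\delta^{-2/\vartheta}$, where $C$ depends only on $M,\alpha,\vartheta$.*

*Proof:* Cut the plane by a uniformly shifted square grid of side $\ell\ge1$. Each cell holds at most $4M\ell^2$ users. Two users at distance $d$ are separated with probability at most $\min(1,2d/\ell)\le(2d/\ell)^\vartheta$.

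Bounded density and $\alpha-\vartheta>2$ bound $\sum_i(1+\operatorname{dist}(k,i))^{\vartheta-\alpha}$ uniformly in $k$. The expected sum of $I_{k,i}$ across cells is therefore at most $C'K\ell^{-\vartheta}$, and some shift does at least as well. Take $\ell=\max\{1,(C'/\delta)^{1/\vartheta}\}$. ∎

## V. Iterative Algorithm to Reach the Tradeoff

The outer layer sets each user's weight and price from its own running averages.

---

**Algorithm 2: Distributed power control for heterogeneous users**

**Data.** A common schedule $(\beta_j,L_j)_{j\ge1}$ with $\beta_j\ge1$. Set $\hat{\mathbf x}^0=\mathbf 0$ and $j=1$.

**Step 1.** User $k$ sets

$$m_k=\Big\lceil\beta_j\frac{\partial U_k}{\partial r_k}(\hat{\mathbf x}_k^{j-1})\Big\rceil,\qquad\lambda_k=-\beta_j\frac{\partial U_k}{\partial s_k}(\hat{\mathbf x}_k^{j-1}).$$

**Step 2.** The network runs Algorithm 1 for $L_j$ frames, which form epoch $j$.

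**Step 3.** User $k$ lets $\hat{\mathbf x}^j_k$ be its average rate and power over all frames so far. It computes rates from (3), with $\hat z_k(n)$ in place of $z_k(n)$.

**Step 4.** Increase $j$ by one and return to Step 1.

---

In epoch $j$ we take $\mu=2\beta_jM$. Let $\mathbf x^j\in\mathcal C$ be the true average outcome after $j$ epochs, with $\mathbf x^0=\mathbf 0$.

**Remark 3.** For objective (a), the ratio $\lambda_k/m_k$ is zero for an SE user. For an EE user it equals, up to rounding, the user's current energy efficiency. This is the Dinkelbach price [26] that also appears in [1].

### A. Convergence time

**Theorem 2.** *Suppose that the network has a $(b,\delta)$-partition. Use a constant schedule $(\beta,L)$, and let $L$ and $1/\eta$ be at least $\exp(32\beta M^2b)$. Put*

$$\varepsilon_0=8M\delta+\frac{M+5+(N+1)\log(8\beta M^2)}{\beta}. \tag{15}$$

*Then, for every $T\ge2$,*

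$$\frac{\sum_{j=1}^T j^{-1}\,\mathrm E\operatorname{gap}(\mathbf x^{j-1})}{K\sum_{j=1}^Tj^{-1}}\le\varepsilon_0+\frac{4M^3}{\log T}. \tag{16}$$

*If $U$ is concave, then also*

$$\frac{U^\star-\mathrm E\,U(\mathbf x^T)}K\le\varepsilon_0+\frac{M^3(1+\log T)}T. \tag{17}$$

*Proof:* See Appendix B, where Theorem 1 shows that each epoch is an approximate conditional-gradient step on $\mathcal C$. ∎

Our main quantitative result follows.

**Corollary 1.** *Fix $N$, $M$, $\alpha>2$, and $\vartheta$ as in Proposition 3. For every $\varepsilon\in(0,\frac12)$ there are $\beta$, $L$, $T_0$ and $\eta>0$, all independent of $K$, with the following property. On every planar network with exponent $\alpha$ and for all $T\ge T_0$, the left side of (16) is at most $\varepsilon$. If $U$ is concave, so is the left side of (17). The number of frames $LT_0$ and the inverse accuracy $1/\eta$ are at most*

$$\exp\big(O(\varepsilon^{-1-2/\vartheta}\log(1/\varepsilon))\big).$$

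*For $\alpha>3$ one may take $\vartheta=1$.*

*Proof:* Apply Proposition 3 with $\delta=\varepsilon/(24M)$. Choose $\beta=O(\varepsilon^{-1}\log(1/\varepsilon))$ so that the second term of (15) is at most $\varepsilon/3$. Take $L=1/\eta=\lceil\exp(32\beta M^2b)\rceil$ and $T_0=\lceil e^{12M^3/\varepsilon}\rceil$. The last term of (16) is then at most $\varepsilon/3$, and that of (17) is smaller. ∎

A network-wide average could hide a large region that is badly served. The next result excludes this for concave objectives.

**Corollary 2.** *Let the $U_k$ be concave and the measurements exact. Let $\mathcal S\subset\mathcal K$, viewed as a network by itself, have a $(b,\delta)$-partition, and take $\beta,L,\eta$ as in Theorem 2. Suppose that*

$$\sum_{k\in\mathcal S,\ i\notin\mathcal S}(I_{k,i}+I_{i,k})\le\eta|\mathcal S|.$$

*Then $\mathrm E\sum_{k\in\mathcal S}U_k(\mathbf x^T_k)$ falls short of the optimum that $\mathcal S$ could reach in isolation by at most $|\mathcal S|$ times the right side of (17).*

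*Proof:* See Appendix B. Signals from outside $\mathcal S$ are treated as measurement errors. ∎

### B. Exact optimality on every network

Call $U_k$ *elementary* if it is built from real constants and its arguments by finitely many arithmetic operations, exponentials, logarithms and maxima. All objectives in Proposition 1 are elementary.

**Theorem 3.** *Take any network, exact measurements, and the schedule $L_j=j$, $\beta_j=1+\sqrt{\log j}$. If $U$ is concave or all $U_k$ are elementary, then $\operatorname{gap}(\mathbf x^j)\to0$ almost surely. In particular, almost surely:*

- *with objective (a) or (c), every limit point of $(\mathbf x^j)$ is Pareto optimal;*
- *with objective (b) and feasible demands, $\liminf_ju_k(\mathbf x^j)\ge d_k$ for every $k$;*
- *with any concave objective, $U(\mathbf x^j)\to U^\star$.*

*Proof:* Convergence of the gap is proved in Appendix C. The rest follows from its continuity, Proposition 1 and the concavity bound after (8). ∎

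## VI. Examples

The first example shows that the gain over selfish play is unbounded, however weak the cross gains are.

**Proposition 4.** *Let $K=N=2$, $P_k=\Psi_k=1$, $\xi_k(n)=\xi$, and $D_{1,2}(n)=D_{2,1}(n)=\theta\in(0,1)$. For any user types, every NE gives some user a utility of at most $2\log(1+1/\theta)$. Yet the demands $d_1=d_2=\frac12\log(1+1/\xi)$ are feasible.*

*Proof:* By [1, Proposition 4], an NE satisfies $p_k(n)=[w_k-\xi-\theta p_{3-k}(n)]^+$ for some water levels $w_k$. Given the levels, this system is a contraction, so both subchannels carry the same powers. The product of the two users' signal-to-interference-plus-noise ratios is at most $\theta^{-2}$. One of them is therefore at most $1/\theta$. The demands are met by giving each user its own subchannel at full power. ∎

The second example shows that Theorem 3 needs the reverse phase.

**Proposition 5.** *Suppose that each TRP uses only its own parameters, its own randomness and the forward-phase measurements of its own receiver. Then no algorithm almost surely meets all feasible demands on every network.*

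*Proof:* Take two SE users with $N=2$, $P_k=1$, $\xi_1(n)=1$, $D_{1,2}(n)=0$ and $D_{2,1}(n)=1$. Let $(\xi_2(1),\xi_2(2))$ be $(1,3)$ in one network and $(3,1)$ in another. The demands $d_1=d_2=\log2$ are feasible in both.

In the first network, waterfilling gives

$$R_2\le\log\Big(1+\frac1{1+p_1(1)}\Big)\le\log2-p_1(1)\log\frac43.$$

So the average of $p_1(1)$ must tend to zero almost surely. In the second network, the same holds for $p_1(2)$. The powers of user 1 have the same law in both networks. Both averages therefore vanish, and so does the rate of user 1. ∎

## VII. Conclusion

Over static reciprocal channels, SE and EE users that follow a common protocol can reach the centralized tradeoff using only pilots and power measurements. In planar networks with bounded parameters and path-loss exponent above two, the time and measurement accuracy needed for a given loss per user do not depend on the number of users.

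The results have limits. The bounds are exponential in a power of $1/\varepsilon$, so they establish scalability and say little about practical speed. The finite-time guarantees are averages over users, and for nonconcave objectives also over epochs. Following the protocol is not claimed to be a selfish equilibrium. Better dependence on $\varepsilon$ and an extension to fading channels remain open.

## Appendix A
## Proof of Theorem 1

We use the chain rule and convexity of relative entropy, its superadditivity when the reference law is a product, and Pinsker's inequality. Since $\hat z_k(n)\ge\xi_k(n)$, the conditional mean of $Y_k(n)$ before the draw of Step 1 is

$$\frac{m_k\,p_k(n)}{(p_k(n)+\hat z_k(n))\,\hat z_k(n)}\le\frac{\mu}{\xi_k(n)}. \tag{18}$$

### 1) Most blocks are nearly stationary

Let $\mathbf a^t$ be the draws of frame $t$, and let $\tilde{\mathbf p}^t$ be a fresh sample from $\pi(\cdot\mid\mathbf a^t)$. For a block $\mathcal B$, let $\tau_{t,\mathcal B}$ be the total variation distance between the laws of $(\mathbf p^t_{\mathcal B},\mathbf a^t)$ and $(\tilde{\mathbf p}^t_{\mathcal B},\mathbf a^t)$.

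**Lemma 1.** *With $\omega=\sqrt{h/L+4\mu\eta}$, we have $\frac1L\sum_t\sum_{\mathcal B}\tau_{t,\mathcal B}\le K\omega$.*

*Proof:* Let $Q$ be the law of $(\mathbf p^0,\mathbf a^0,\dots,\mathbf p^{L-1},\mathbf a^{L-1})$. Let $\Pi$ be the corresponding law for the error-free chain started from $\pi$.

We first expand $\mathrm{KL}(Q\|\Pi)$ forward in time.

- The uniform start contributes at most $\max W-\min W\le Kh$.
- By (12), (5) and (18), the draw of receiver $k$ on subchannel $n$ contributes at most $2\mu\,\mathrm E|\hat z_k(n)-z_k(n)|/\xi_k(n)$.
- The logarithm of the ratio of the normalized densities (11) with $\hat c_k$ and with $c_k$ is at most $2P_k\sum_n|\hat c_k(n)-c_k(n)|$.

By convexity, these bounds remain valid when the estimates depend on further randomness. Thus (13) gives

$$\mathrm{KL}(Q\|\Pi)\le Kh+4\mu\eta KL=KL\omega^2.$$

Now expand backward in time. Under $\Pi$ the sequence is Markov, and each $(\mathbf p^t,\mathbf a^t)$ has law $\pi$ by Proposition 2. So the law of $\mathbf p^t$ given $\mathbf a^t$ and all later variables is $\pi(\cdot\mid\mathbf a^t)$. Keeping only these terms of the chain rule, and using convexity, we get

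$$\sum_t\mathrm E\,\mathrm{KL}\big(Q(\mathbf p^t\in\cdot\mid\mathbf a^t)\,\big\|\,\pi(\cdot\mid\mathbf a^t)\big)\le\mathrm{KL}(Q\|\Pi).$$

The law $\pi(\cdot\mid\mathbf a^t)$ is a product over blocks. By superadditivity and Pinsker's inequality, the $t$th term is at least $2\sum_{\mathcal B}\tau_{t,\mathcal B}^2$. There are at most $KL$ pairs $(t,\mathcal B)$, so the Cauchy–Schwarz inequality completes the proof. ∎

### 2) Nearly stationary blocks are nearly optimal

Fix a block $\mathcal B$. For $\mathbf q\in\mathcal P_{\mathcal B}=\prod_{k\in\mathcal B}\mathcal P_k$, let $R_k(\mathbf q)$ be the rate when all other users are silent. Define

$$\rho(\mathbf q)=\sum_{k\in\mathcal B}m_kR_k(\mathbf q),\qquad W_{\mathcal B}(\mathbf q)=\rho(\mathbf q)-\sum_{k\in\mathcal B}\lambda_k\mathbf 1^T\mathbf q_k,$$

and $W^\star_{\mathcal B}=\max W_{\mathcal B}$. Then $0\le\rho\le hb$ and $W^\star_{\mathcal B}-W_{\mathcal B}\le h|\mathcal B|$. Put

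$$I^{\rm in}_{\mathcal B}=\sum_{k\in\mathcal B,\,i\notin\mathcal B}I_{k,i},\qquad I^{\rm out}_{\mathcal B}=\sum_{k\in\mathcal B,\,i\notin\mathcal B}I_{i,k}.$$

By (5), every $\mathbf p\in\mathcal P$ satisfies

$$\rho(\mathbf p_{\mathcal B})-\mu I^{\rm in}_{\mathcal B}\le\sum_{k\in\mathcal B}m_kR_k(\mathbf p)\le\rho(\mathbf p_{\mathcal B}). \tag{19}$$

**Lemma 2.** *Let $\Lambda=1+N\log(2h)$. The uniform average of $e^{W_{\mathcal B}}$ over $\mathcal P_{\mathcal B}$ is at least $\exp(W^\star_{\mathcal B}-|\mathcal B|\Lambda)$.*

*Proof:* Let $\mathbf q^\star$ be a maximizer and $\kappa=1/(2h)$. The points $\mathbf q=(1-\kappa)\mathbf q^\star+\kappa\mathbf v$ with $\mathbf v\in\mathcal P_{\mathcal B}$ fill a fraction $\kappa^{N|\mathcal B|}$ of $\mathcal P_{\mathcal B}$. At such a point, (5) and the concavity of the logarithm give

$$R_k(\mathbf q)\ge(1-\kappa)R_k(\mathbf q^\star)-\kappa\sum_{i\ne k}I_{k,i}\ge R_k(\mathbf q^\star)-2\kappa M.$$

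The power cost of each user rises by at most $\kappa\mu M$. Hence $W_{\mathcal B}(\mathbf q)\ge W^\star_{\mathcal B}-3\kappa\mu M|\mathcal B|\ge W^\star_{\mathcal B}-|\mathcal B|$. ∎

**Lemma 3.** *Fix a frame and drop its index. Let $e_{\mathcal B}=\sum_{k\in\mathcal B,n}|\hat z_k(n)-z_k(n)|/\xi_k(n)$. Then*

$$\begin{aligned}W^\star_{\mathcal B}-\mathrm E\,W_{\mathcal B}(\mathbf p_{\mathcal B})\le{}&\mu I^{\rm in}_{\mathcal B}+2\mu I^{\rm out}_{\mathcal B}+|\mathcal B|\big[3+(N+1)\log(2h)\big]\\&+4hb\,e^{hb}\big(\tau_{\mathcal B}+\mu\,\mathrm Ee_{\mathcal B}\big).\end{aligned}$$

*Proof:* Define

$$\zeta=\sum_{k\in\mathcal B}P_k\sum_n\sum_{i\notin\mathcal B}D_{i,k}(n)Y_i(n),$$

and the following event, which is determined by $\mathbf a$:

$$\mathcal A=\{J_k(n)=0\text{ for all }k\in\mathcal B\text{ and all }n\}\cap\{\zeta\le2\mu I^{\rm out}_{\mathcal B}\}.$$

*The event seen from $\mathbf p$.* Let $\mathcal F$ contain everything fixed before the receivers draw. Given $\mathcal F$, the two events defining $\mathcal A$ are independent. The second has probability at least $\frac12$, by (18) and Markov's inequality. By (12) and (5), the probability of the first differs from $\exp(-\sum_{k\in\mathcal B}m_kR_k(\mathbf p))$ by at most $\mu e_{\mathcal B}$. With (19), this gives

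$$\tfrac12e^{-\rho(\mathbf p_{\mathcal B})}-\mu e_{\mathcal B}\le\Pr(\mathcal A\mid\mathcal F)\le e^{-\rho(\mathbf p_{\mathcal B})+\mu I^{\rm in}_{\mathcal B}}+\mu e_{\mathcal B}. \tag{20}$$

Set

$$\Delta=\mu I^{\rm in}_{\mathcal B}+2\mu I^{\rm out}_{\mathcal B}+|\mathcal B|\Lambda+\log(h|\mathcal B|),$$

and let $\mathcal X=\{\mathbf q:W_{\mathcal B}(\mathbf q)<W^\star_{\mathcal B}-\Delta\}$. Define $g=e^\rho$ and $g_{\mathcal X}=g\mathbb 1_{\mathcal X}$. Both take values in $[0,G]$, where $G=e^{hb}$. Multiply the left inequality of (20) by $g_{\mathcal X}(\mathbf p_{\mathcal B})$ and the right one by $g(\mathbf p_{\mathcal B})$. Taking expectations yields

$$\Pr(\mathbf p_{\mathcal B}\in\mathcal X)\le2\,\mathrm E[g_{\mathcal X}(\mathbf p_{\mathcal B})\mathbb 1_{\mathcal A}]+2G\mu\,\mathrm Ee_{\mathcal B}, \tag{21}$$

$$\mathrm E[g(\mathbf p_{\mathcal B})\mathbb 1_{\mathcal A}]\le e^{\mu I^{\rm in}_{\mathcal B}}+G\mu\,\mathrm Ee_{\mathcal B}. \tag{22}$$

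*The event seen from $\tilde{\mathbf p}$.* On $\mathcal A$, all $J_k(n)$ and $Y_k(n)$ in the block vanish. By (11), the density of $\tilde{\mathbf p}_{\mathcal B}$ given $\mathbf a$ is then proportional to

$$\exp\Big(-\sum_{k\in\mathcal B}\lambda_k\mathbf 1^T\mathbf q_k-\phi(\mathbf q)\Big),\qquad\phi(\mathbf q)=\sum_{k\in\mathcal B,n}c_k(n)q_k(n),$$

and $0\le\phi\le\zeta\le2\mu I^{\rm out}_{\mathcal B}$. Multiplying this density by $g$ gives a multiple of $e^{W_{\mathcal B}-\phi}$. So on $\mathcal A$, Lemma 2 implies

$$\frac{\mathrm E[g_{\mathcal X}(\tilde{\mathbf p}_{\mathcal B})\mid\mathbf a]}{\mathrm E[g(\tilde{\mathbf p}_{\mathcal B})\mid\mathbf a]}=\frac{\int_{\mathcal X}e^{W_{\mathcal B}-\phi}}{\int_{\mathcal P_{\mathcal B}}e^{W_{\mathcal B}-\phi}}\le e^{2\mu I^{\rm out}_{\mathcal B}+|\mathcal B|\Lambda-\Delta}=\frac{e^{-\mu I^{\rm in}_{\mathcal B}}}{h|\mathcal B|}=:\chi. \tag{23}$$

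Note that $\chi\le1$.

*Comparing the two.* Replacing $\mathbf p_{\mathcal B}$ by $\tilde{\mathbf p}_{\mathcal B}$ changes the mean of $g\mathbb 1_{\mathcal A}$, or of $g_{\mathcal X}\mathbb 1_{\mathcal A}$, by at most $G\tau_{\mathcal B}$. Hence (23) gives

$$\mathrm E[g_{\mathcal X}(\mathbf p_{\mathcal B})\mathbb 1_{\mathcal A}]\le\chi\,\mathrm E[g(\mathbf p_{\mathcal B})\mathbb 1_{\mathcal A}]+2G\tau_{\mathcal B}.$$

Together with (21) and (22), this yields

$$\Pr(\mathbf p_{\mathcal B}\in\mathcal X)\le\frac2{h|\mathcal B|}+4G(\tau_{\mathcal B}+\mu\,\mathrm Ee_{\mathcal B}).$$

Finally,

$$W^\star_{\mathcal B}-\mathrm EW_{\mathcal B}(\mathbf p_{\mathcal B})\le\Delta+h|\mathcal B|\Pr(\mathbf p_{\mathcal B}\in\mathcal X).$$

The claim follows because $\log(h|\mathcal B|)\le|\mathcal B|\log(2h)$. ∎

### 3) Summing over blocks

By (19),

$$\max W\le\sum_{\mathcal B}W^\star_{\mathcal B},\qquad W(\mathbf p)\ge\sum_{\mathcal B}\big(W_{\mathcal B}(\mathbf p_{\mathcal B})-\mu I^{\rm in}_{\mathcal B}\big).$$

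Both $\sum_{\mathcal B}I^{\rm in}_{\mathcal B}$ and $\sum_{\mathcal B}I^{\rm out}_{\mathcal B}$ are at most $\delta K$. Sum Lemma 3 over the blocks and average over the frames. By Lemma 1 and (13), the left side of (14) is at most

$$K\big[4\mu\delta+3+(N+1)\log(2h)+4hb\,e^{hb}(\omega+\mu\eta)\big].$$

Since $hb\ge2$, we have $h+4\mu\le8hb\le e^{2hb}$. The hypotheses then give $\omega\le e^{-3hb}$, and so $\mu\eta\le\omega^2\le\omega$. The last term in the bracket is at most $8hb\,e^{hb}\omega\le1$. This proves (14). ∎

## Appendix B
## Proofs of Theorem 2 and Corollary 2

*One epoch.* Condition on the history before epoch $j$. Put $\mathbf v=\nabla U(\hat{\mathbf x}^{j-1})$, and let $\hat{\mathbf y}^j$ be the measured average outcome of the epoch. The rounding in Step 1 gives

$$0\le W(\mathbf p)-\beta\,\mathbf v^T\mathbf X(\mathbf p)\le KM.$$

Theorem 1 applies with $\mu=2\beta M$ and $h=4\beta M^2$. By (5) and (13), the measured and true rates in each frame differ by at most $\eta K$ in expected total. A linear function has the same maximum over $\mathcal C$ as over $\mathbf X(\mathcal P)$. Dividing (14) by $\beta$, and using $4M^2\eta\le1/\beta$, we obtain

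$$\mathrm E\big[\mathbf v^T(\hat{\mathbf y}^j-\hat{\mathbf x}^{j-1})\,\big|\,\text{past}\big]\ge\operatorname{gap}(\hat{\mathbf x}^{j-1})-K\varepsilon_1, \tag{24}$$

where $\varepsilon_1=\varepsilon_0-3M^2\eta$.

The averages satisfy

$$\hat{\mathbf x}^j=\hat{\mathbf x}^{j-1}+\gamma_j(\hat{\mathbf y}^j-\hat{\mathbf x}^{j-1}),\qquad\gamma_j=\frac{L_j}{L_1+\dots+L_j}.$$

Since $\nabla U$ is $M$-Lipschitz and $\|\hat{\mathbf y}^j-\hat{\mathbf x}^{j-1}\|^2\le2M^2K$,

$$U(\hat{\mathbf x}^j)\ge U(\hat{\mathbf x}^{j-1})+\gamma_j\mathbf v^T(\hat{\mathbf y}^j-\hat{\mathbf x}^{j-1})-\gamma_j^2M^3K. \tag{25}$$

*Many epochs.* A constant schedule has $\gamma_j=1/j$. The range of $U$ has length at most $2M^2K$, and $\sum_jj^{-2}<2$. Summing (25) and using (24) gives

$$\sum_{j=1}^T\frac{\mathrm E\operatorname{gap}(\hat{\mathbf x}^{j-1})}j\le K\varepsilon_1\sum_{j=1}^T\frac1j+4M^3K. \tag{26}$$

If $U$ is concave, put $E_j=(U^\star-\mathrm EU(\hat{\mathbf x}^j))/K$. The gap is at least $U^\star-U$, so (24) and (25) give $jE_j\le(j-1)E_{j-1}+\varepsilon_1+M^3/j$. Hence

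$$E_T\le\varepsilon_1+\frac{M^3(1+\log T)}T. \tag{27}$$

*From measured to true averages.* The vectors $\mathbf x^j$ and $\hat{\mathbf x}^j$ differ only in their rates, and $\mathrm E\sum_k|r_k^j-\hat r_k^j|\le\eta K$. By Assumption 1, both $U$ and the gap differ at these two vectors by at most $3M^2\sum_k|r_k^j-\hat r_k^j|$. Thus (26) and (27) imply (16) and (17). ∎

*Proof of Corollary 2.* Regard $\mathcal S$ as a network by itself. Regard the quantities that its nodes measure in the full network as the estimates $\hat z$ and $\hat c$.

The first sum in (13) is at most $\sum_{k\in\mathcal S,i\notin\mathcal S}I_{k,i}$. By (18), the second has mean at most $\mu\sum_{k\in\mathcal S,i\notin\mathcal S}I_{i,k}$. So these estimates have accuracy $\eta$ for the network $\mathcal S$. Its measured averages are the true averages of its users in the full network. The claim is therefore (27) applied to $\mathcal S$. ∎

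## Appendix C
## Proof of Theorem 3

### 1) There are finitely many critical values

Let $\mathcal Z=\{\mathbf x\in\mathcal C:\operatorname{gap}(\mathbf x)=0\}$. We claim that $U(\mathcal Z)$ is finite. If $U$ is concave, it equals $\{U^\star\}$.

For elementary objectives we use the o-minimality of the real field with exponentiation [27], through two standard consequences [28]:

- a definable set is a finite union of pieces, in each of which any two points are joined by a continuous definable path;
- such a path is differentiable at all but finitely many points.

By Carathéodory's theorem, $\mathcal C$ consists of the convex combinations of $2K+1$ points $\mathbf X(\mathbf p)$. It is therefore definable, and so are $\nabla U$ and $\mathcal Z$.

Let $\varphi$ be a continuous definable path in $\mathcal Z$, differentiable at an interior point $t$. The function $t'\mapsto\nabla U(\varphi(t))^T(\varphi(t')-\varphi(t))$ is nonpositive and vanishes at $t'=t$. Hence $(U\circ\varphi)'(t)=0$. So $U$ is constant on each piece, which proves the claim.

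### 2) The objective converges

Here $\hat{\mathbf x}^j=\mathbf x^j$ and $\gamma_j=2/(j+1)$. Use the $(K,0)$-partition. For all large $j$ we have $L_j\ge\exp(32\beta_jM^2K)$. Thus (24) holds with a deterministic error $\varepsilon^{(j)}\to0$ in place of $\varepsilon_1$.

The variables

$$Z_j=\nabla U(\mathbf x^{j-1})^T\big(\hat{\mathbf y}^j-\mathrm E[\hat{\mathbf y}^j\mid\text{past}]\big)$$

are bounded martingale differences. Since $\sum_j\gamma_j^2<\infty$, the series $\sum_j\gamma_jZ_j$ converges almost surely. Work on this event, and set

$$V_j=U(\mathbf x^j)+\sum_{i>j}(\gamma_iZ_i-\gamma_i^2M^3K).$$

Then $V_j-U(\mathbf x^j)\to0$ and $V_j-V_{j-1}\to0$. By (24) and (25), for large $j$,

$$V_j-V_{j-1}\ge\gamma_j\big(\operatorname{gap}(\mathbf x^{j-1})-K\varepsilon^{(j)}\big). \tag{28}$$

Suppose that $\liminf V_j<\limsup V_j$. Choose a closed interval $\mathcal I$ of positive length, strictly between these limits and disjoint from $U(\mathcal Z)$. By compactness, the gap is bounded away from zero on $\{\mathbf x\in\mathcal C:U(\mathbf x)\in\mathcal I\}$. So for large $j$, (28) gives $V_j\ge V_{j-1}$ whenever $V_{j-1}$ lies in the middle third of $\mathcal I$.

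The increments tend to zero, so the sequence eventually cannot cross this middle third downward. This is a contradiction. Hence the bounded sequence $V_j$ converges.

### 3) The gap tends to zero

Suppose that $\operatorname{gap}(\mathbf x^j)>2\epsilon$ for some $\epsilon>0$ and infinitely many $j$. The gap is uniformly continuous, and $\|\mathbf x^i-\mathbf x^{i-1}\|\le\gamma_i\operatorname{diam}\mathcal C$. So there is $\varrho>0$ such that, for each such $j$, the gap at $\mathbf x^i$ exceeds $\epsilon$ as long as $\gamma_{j+1}+\dots+\gamma_i\le\varrho$.

Since $\gamma_i\to0$ and $\sum_i\gamma_i=\infty$, for large $j$ we can choose $i$ so that this sum lies in $[\varrho/2,\varrho]$. Then (28) gives $V_i-V_j\ge\epsilon\varrho/4$ for arbitrarily large $j$. This contradicts the convergence of $V_j$. ∎
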